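# Smallest Realizations of Cycle Patterns and Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle pattern of a weighted digraph records the sign of each cycle. Loho, Maat and Skomra conjectured that it is $\Sigma_2^P$-complete to decide whether a given weighted digraph has integer weights of bounded size with the same pattern. We prove this conjecture, already for weights in $\{-1,0,1\}$.

Our main theorem concerns the classical case of one linear inequality in $n$ Boolean variables, that is, a threshold function or weighted voting game. For every $\varepsilon>0$, with coefficients given in binary, it is $\Sigma_2^P$-hard to approximate the smallest equivalent integer weights within a factor $n^{1-\varepsilon}$. The factor $n$ can be achieved in polynomial time with an NP oracle, so the exponent is optimal unless the polynomial hierarchy collapses. The same bounds hold, in terms of the number of edges, for cycle patterns without zero cycles.

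We also treat mean payoff games with hidden weights. Given a circuit for a realizable cycle pattern, logarithmically many NP queries decide the winner at a vertex. Given a realizable extended cycle pattern, solving the game reduces in polynomial time to solving explicitly weighted games.

## 1 Introduction

A weight function is often only a means of specifying signs. In a digraph, the relevant information may be which cycles are positive, zero or negative. Loho, Maat and Skomra [LMS25] call this the *cycle pattern*, and call a weight function inducing it a *realization*. In a weighted voting game, a threshold gate or a knapsack constraint, the relevant information is which subsets reach a threshold. In each setting one would like the smallest integers that carry the same information.

For digraphs this is the *bounded realization problem*. It lies in $\Sigma_2^P$, and it was conjectured to be complete for this class [LMS25, §3.2]. The version for a single inequality has been studied since the 1950s in game theory, and later in threshold logic and integer programming. To our knowledge, its complexity had not been determined either.

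We settle both questions. For a threshold function on $n$ variables with weights in binary, it is $\Sigma_2^P$-hard even to approximate the smallest integer realization within a factor $n^{1-\varepsilon}$ (Theorem 3.3). This holds whether one minimizes the largest weight, the total weight or the threshold. Thus, unless the polynomial hierarchy collapses, no polynomial-time procedure achieves this factor, even with free calls to a SAT or integer programming solver.

The conjecture follows, together with the corresponding hardness of approximation (Corollary 3.4). On general digraphs the difficulty does not come from large numbers: the problem stays complete for the bound $1$ and unary input weights (Theorem 3.5).

For threshold functions and for patterns without zero cycles, rounding the natural linear program gives a linear factor with an NP oracle (Proposition 3.6). So this simple method is essentially optimal. Our construction also shows, with no complexity assumption, that the linear program has a nearly linear integrality gap (Proposition 2.5).

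### 1.1 Games with hidden weights

The winner of a mean payoff game depends only on its cycle pattern. This led [LMS25] to ask how much access to the weights an algorithm needs. For arbitrary patterns given by circuits they proved $\Sigma_2^P$-completeness, and they left open the two-player problem for realizable patterns. We show that realizability lowers the complexity to logarithmically many NP queries (Theorem 4.2).

They also proposed *extended* cycle patterns, which in addition compare internally disjoint paths, and observed that these suffice for one-player games. We show that realizable extended patterns suffice for two players as well. Polynomially many sign queries and polynomially many explicitly weighted games on the same arena are enough (Theorem 4.3).

### 1.2 Related work

Smallest integer realizations appear in the work of Isbell [Isb59] on majority games, in Muroga's book [Mur71], and as coefficient reduction in Bradley, Hammer and Wolsey [BHW74]. See [Kur12] for computations based on integer programming. Testing two given inequalities for equivalence is coNP-complete [EGGW08], and [LMS25] proves the analogue for cycle patterns.

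Much more is known about the worst-case size of the weights. Håstad [Hås94] treats threshold functions, [LMS25] cycle patterns, and Lin [Lin26] shortest paths. Frank and Tardos [FT87] compute equivalent weights of polynomial bit length. These results do not compare the output with the optimum of the given instance.

Hardness of approximation within $\Sigma_2^P$ was developed by Umans [Uma99] using dispersers, and sharpened in [TUZ07, DU09]. Lemma 3.2 is a variant of their results on succinct set cover, which we prove in the form we need. The new part of our reduction is Section 2.2, which turns the size of a hitting set into the scale of an integer realization with nearly linear overhead.

Section 4 applies known techniques. Learning a halfspace with the ellipsoid method is due to Maass and Turán [MT94]. Combining such a learner with optimality certificates appears in work on optimization with comparison oracles [CA+25]. The counting argument in Theorem 4.2 is in the style of Kadin [Kad89].

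Recent preprints solve explicitly weighted mean payoff games in polynomial time. Comin [Com26, Theorem 1], refining an algorithm of OpenAI, computes the values and optimal positional strategies for integer weights in deterministic strongly polynomial time. We use this only in the remark after Theorem 4.3.

### 1.3 Outline of the paper

Section 2 fixes terminology and presents the main construction. Section 3 derives the complexity results for smallest realizations. Section 4 treats games, and Section 5 lists some remaining questions.

## 2 Realizations

### 2.1 Basics

Let $G=(V,E)$ be a digraph with $m$ edges. Cycles are simple and directed. We write $\chi(X)$ for the characteristic vector of a set $X$, and $w(X)=w\cdot\chi(X)$. The *cycle pattern* of $w\in\mathbb R^E$ is the map $\psi_w(C)=\operatorname{sgn}w(C)$. It is *zero-free* if it never takes the value $0$. A *realization* of a pattern is a weight vector inducing it.

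A *threshold function* on $n$ *players* is given by weights $w\in\mathbb Z^n$ and a threshold $\theta\in\mathbb Z$. A set $X$ of players, called a *coalition*, *wins* if $w(X)\ge\theta$ and *loses* otherwise. An *integer realization* is an integer solution $(w',\theta')$ of

$$
w'(X)\ge\theta'\quad(X\text{ winning}),\qquad w'(X)\le\theta'-1\quad(X\text{ losing}).\tag{1}
$$

Its *size* is either $\|w'\|_\infty$ or $\|w'\|_1$. All our statements hold for both choices.

**Definition 2.1 (Bounded realization problems).** Given an integer-weighted digraph and an integer $k$, does its cycle pattern have an integer realization $w'$ with $\|w'\|_\infty\le k$? Given a threshold function and an integer $k$, does it have an integer realization of size at most $k$?

Numbers are in binary unless stated otherwise. Both problems are in $\Sigma_2^P$: guess the realization and check every cycle or coalition.

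Threshold functions are cycle patterns of a particular graph. The *necklace* on $n$ players has vertices $v_0,\dots,v_n,u_1,\dots,u_n$. For each player $i$ it has the edges $(v_{i-1},v_i)$, $(v_{i-1},u_i)$ and $(u_i,v_i)$. It also has a return edge $(v_n,v_0)$. For each coalition $X$ it has one cycle $C_X$, visiting the $u_i$ with $i\in X$, and it has no other cycles.

**Lemma 2.2.** *Given a threshold function, let $\psi(C_X)$ be $+$ for winning $X$ and $-$ for losing $X$. An integer realization $(w',\theta')$ of the function with $\theta'\ge1$ gives an integer realization of $\psi$ of norm at most $2\max(\|w'\|_\infty,\theta')$. An integer realization $\hat w$ of $\psi$ gives one of the function with $\|w'\|_\infty\le3\|\hat w\|_\infty$.*

*Proof.* Put weight $2w'_i$ on $(v_{i-1},u_i)$, weight $1-2\theta'$ on the return edge, and $0$ elsewhere. Then $C_X$ has weight $2(w'(X)-\theta')+1$. Conversely, set $w'_i=\hat w(v_{i-1},u_i)+\hat w(u_i,v_i)-\hat w(v_{i-1},v_i)$ and $\theta'=1-\hat w(C_\emptyset)$. ∎

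### 2.2 Threshold functions from set families

Fix integers $s\ge t\ge1$ with $s$ a power of two, a set $U$ with $s+t$ elements, and a family $\mathcal F$ of $s$-element subsets of $U$. A *hitting set* is a subset of $U$ that meets every member of $\mathcal F$.

A *description* of $\mathcal F$ consists of nonnegative integers $(A_i)_{i\in U}$, $(B_j)_{j\in Y}$ and $T$ with the following property. For $x\in\{0,1,2\}^U$, the equation

$$
A\cdot x+B\cdot y=T\tag{2}
$$

has a solution $y\in\{0,1\}^Y$ if and only if $x=\chi(S)$ for some $S\in\mathcal F$.

We turn a description into a threshold function. It starts from base weights under which the members of $\mathcal F$ give coalitions lying exactly on the threshold. These ties are broken by small bonuses. Bonuses are needed only on a hitting set, and the base weights are scaled by roughly the number of bonuses. The additional players ensure that no much cheaper realization exists when $\mathcal F$ contains all $s$-element sets.

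Put $R=|U|+st+1$ and $\rho=RT+s$. The *main players* and their *levels* $\omega$ are:

- for each $i\in U$, a player $a_i$ of level $RA_i+1$ and a player $b_i$ of level $RA_i$;
- for each $j\in Y$, a player $c_j$ of level $RB_j$;
- $t$ *selectors* of level $s$;
- for each $\beta\in\{0,1,2,4,\dots,s\}$, a class $L_\beta$ of $t$ *ladder players* of level $\beta$.

Let $2^J$ be the least power of two exceeding $\rho+\sum(\omega+1)$, where the sum runs over the main players. Let $Q=2^q$ be the least power of two exceeding $t(\log_2s+2)+2J+2$, and put $M=2^JQ$.

We add an *offset* player $o$ and two groups, the *chain* and the *pool*. Some of their members are *marked*. The table gives the *base weights* $W$, with one player per listed value in the last two rows.

| Players | Unmarked | Marked |
|---|---|---|
| $a_i$, $b_i$, $c_j$, selectors | $Q\omega$ | none |
| ladder players | $Q\omega+1$ | none |
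| offset | $4M-Q\rho$ | none |
| chain | $2^jQ+1$ for $1\le j\le J$ | $1,2,4,\dots,Q/2$ |
| pool | $2^jQ+1$ for $0\le j\le J+1$ | $0,1,2,4,\dots,Q$ |

The set $K$ of marked players has $2q+2$ elements. We use four properties of these numbers.

**(P1)** The main players have total base weight less than $M$. The chain has $2M-Q+J-1<2M$, and the pool has $4M+Q+J+1\le6M$. All players together have less than $13M$.

**(P2)** Every unmarked base weight is $0$ or $1$ modulo $Q$. Fewer than $Q$ unmarked players have residue $1$.

**(P3)** List the chain in increasing order as $g_0,\dots,g_{q+J-1}$. Each member outweighs all earlier ones together. Indeed, the members before $2^jQ+1$ sum to $2^jQ-Q+j-2$.

**(P4)** Every integer in $[0,4M]$ is the base weight of a subset of the pool. Indeed, in increasing order, each pool weight is at most one more than the sum of the earlier ones.

Call a coalition $X$ a *tie* if $W(X)=4M$. For $H\subseteq U$ define

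$$
p_H=|H|+2q+3,\qquad w_H=p_HW+\chi\bigl(K\cup\{a_i:i\in H\}\bigr),\qquad\theta_H=4Mp_H+1 .
$$

The bonuses add up to $p_H-1$. Hence $w_H(X)\ge\theta_H$ exactly when $W(X)>4M$, or $X$ is a tie containing a marked player or some $a_i$ with $i\in H$. By (P1),

$$
\|w_H\|_1\le14p_HM\qquad\text{and}\qquad\theta_H\le14p_HM.\tag{3}
$$

Let $f$ be the threshold function given by $(w_U,\theta_U)$. Suppose the description has $O(N)$ numbers of $O(N)$ bits each. Then $J=O(N)$, so $f$ has $n=O(N+t\log s)$ players and $q=O(\log n)$. The function is constructed in time polynomial in $N$.

**Lemma 2.3.** *If a tie $X$ contains some $a_i$ and no marked player, then $\{i:a_i\in X\}\in\mathcal F$. Consequently, $(w_H,\theta_H)$ realizes $f$ for every hitting set $H$.*

*Proof.* Since $Q$ divides $4M$, (P2) shows that $X$ has no ladder, chain or pool player. By (P1) it contains $o$, so the levels of its main players sum to $RT+s$.

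Let $x_i=|X\cap\{a_i,b_i\}|$, and let $y$ record which $c_j$ lie in $X$. Suppose $X$ contains $\nu$ of the players $a_i$ and $\nu'$ selectors. Then

$$
R(A\cdot x+B\cdot y)+(\nu+s\nu')=RT+s .
$$

Both $\nu+s\nu'$ and $s$ lie in $[0,R)$. So (2) holds and $\nu+s\nu'=s$. The first fact gives $x=\chi(S)$ with $S\in\mathcal F$. The second gives $\nu=s$, because $\nu\ge1$. As $|S|=s$, we get $\{i:a_i\in X\}=S$.

Finally, $(w_H,\theta_H)$ and $(w_U,\theta_U)$ can disagree only on a tie of this kind whose set $S$ misses $H$. ∎

The next lemma is the core of the argument. It applies to all integer realizations, including those with negative weights or with unequal weights on interchangeable players.

**Lemma 2.4.** *Suppose $\mathcal F$ contains every $s$-element subset of $U$. Then every integer realization $(w',\theta')$ of $f$ satisfies $\|w'\|_\infty>Mt/16$ and $\theta'>Mt/16$.*

*Proof.* We first show that, for sets $X,X'$ of main and chain players,

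$$
W(X)<W(X')\quad\Longrightarrow\quad w'(X)<w'(X').\tag{4}
$$

By (P1) and (P4), some subset $Z$ of the pool has base weight $4M-W(X')$. We may assume that $Z$ contains the marked player of base weight $0$. Then $X'\cup Z$ wins and $X\cup Z$ loses, which proves (4).

Put $\Delta=w'(g_0)$. Since $W(g_0)=1$, (4) gives $\Delta\ge1$. By (P3) and (4), each $w'(g_j)$ exceeds the sum of the earlier ones. So the last chain player has weight greater than $2^{q+J-2}\Delta=M\Delta/4$. This player loses on its own, so $\theta'$ is larger still. It remains to prove $\Delta>t/4$.

Suppose that $\Delta\le t/4$. A *relation* is a pair of disjoint coalitions of one of the following forms:

1. one player of $L_\beta$, against another player of $L_\beta$;
2. two players of $L_\beta$, against one of $L_{2\beta}$ and one of $L_0$, where $1\le\beta\le s/2$;
3. $a_i$ and a player of $L_0$, against $b_i$ and a player of $L_1$;
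4. a selector and a player of $L_0$, against a player of $L_s$.

The two sides of a relation have equal base weight. Call the relation *broken* if they have different weights under $w'$.

There are no $\Delta$ broken relations on pairwise disjoint sets of players. Otherwise, let $X$ be the union of their heavier sides and $X'$ the union of their lighter sides. Then $W(X)<W(X'\cup\{g_0\})$. But integrality gives $w'(X)\ge w'(X')+\Delta$, contradicting (4).

Take a maximal collection of pairwise disjoint broken relations. It covers at most $4(\Delta-1)\le t-4$ players. Call all other main players *clean*. By maximality, no relation among clean players is broken.

Each class $L_\beta$ has at least four clean players. By form 1 they share a weight $\lambda_\beta$. Put $\mu=\lambda_1-\lambda_0$. Form 2 gives $\lambda_{2\beta}-\lambda_0=2(\lambda_\beta-\lambda_0)$, and hence $\lambda_s-\lambda_0=s\mu$. There is a clean selector $d$, and form 4 gives $w'(d)=s\mu$.

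Since $|U|=s+t$, we can choose an $s$-element set $S$ such that $a_i$ and $b_i$ are clean for all $i\in S$. Form 3 gives $w'(a_i)-w'(b_i)=\mu$ for these $i$. By assumption $S\in\mathcal F$. Choose $y$ satisfying (2) for $x=\chi(S)$, and put $Z'=\{o\}\cup\{c_j:y_j=1\}$. Both

$$
X_a=Z'\cup\{a_i:i\in S\}\qquad\text{and}\qquad X_b=Z'\cup\{b_i:i\in S\}\cup\{d\}
$$

are ties. The first wins because it contains some $a_i$. The second loses because it contains no $a_i$ and no marked player. However, $w'(X_a)-w'(X_b)=s\mu-s\mu=0$. This is a contradiction. ∎

### 2.3 About the size of witnesses

If a cycle pattern has no realization at all, then at most $m-|V|+2$ cycles already show this [LMS25, Proposition 2.6]. The absence of a *small* realization can be much harder to witness.

**Proposition 2.5.** *There are a constant $c>0$ and, for infinitely many $n$, a threshold function on $n$ players with the following properties. Here $\mathrm{OPT}$ is the least size of an integer realization.*

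1. *System (1) has a real solution of size $O(\mathrm{OPT}\cdot\log^2n/n)$.*
2. *Any $2^{cn/\log n}$ inequalities of (1) have a common integer solution of size at most $\mathrm{OPT}/2$.*

*Proof.* Let $s=t$ be a large power of two, and let $\mathcal F$ consist of all $s$-element subsets of $U$. Consider the equations $x_i+y_i=1$ for $i\in U$, and $\sum_ix_i=s$. Using them as digits in base $8$, with the last one in the leading position, gives a description with $O(t)$ numbers of $O(t)$ bits. Thus $n=\Theta(t\log t)$, and Lemma 2.4 gives $\mathrm{OPT}>Mt/16$.

For the first claim, put $p=2q+5$. Take the weights $pW+\chi(K)+\frac1s\chi(\{a_i:i\in U\})$ and the threshold $4Mp+1$. The bonuses sum to $p-1$. By Lemma 2.3, a winning tie collects a bonus of at least $1$, while a losing tie collects none. So this solves (1), and its size is $O(M\log t)$.

For the second claim, put $h=\lfloor t/1000\rfloor$ and consider fewer than $2^h$ coalitions. The ties among them to which Lemma 2.3 applies give fewer than $2^h$ members of $\mathcal F$. Each member contains half of $U$, so a suitable element hits at least half of any list of members. Repeating this, a set $H$ of at most $h$ elements hits them all. Then $(w_H,\theta_H)$ is correct on the chosen coalitions. By (3), its size is at most $Mt/32$ for large $t$. ∎

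## 3 Complexity questions for smallest realizations

We reduce from the $\Sigma_2^P$-complete problem of deciding whether $\exists\xi\,\forall\eta\,\varphi(\xi,\eta)$ holds for a Boolean formula $\varphi$ [Wra76].

### 3.1 Hitting sets

We use the explicit expanders of Guruswami, Umans and Vadhan, in the following weakened form.

**Theorem 3.1 ([GUV09, Theorem 1.3]).** *For every $\alpha>0$ there is a constant $c_0$ such that the following holds for all $\ell\ge2$ and $2\le r\le2^\ell$. There is a set $U_0$ of size at most $\ell^{c_0}r^{1+\alpha}$ and, for every binary string $\pi$ of length at most $\ell$, a set $\Gamma(\pi)\subseteq U_0$ of size at most $\ell^{c_0}$. For any $r$ distinct strings, the union of their sets has at least $r$ elements. Moreover, $\Gamma(\pi)$ is computable from $\ell,r,\pi$ in time polynomial in $\ell$.*

A *nondeterministic circuit* accepts $S\subseteq U$ if it outputs $1$ on $\chi(S)$ for some setting of its additional inputs. We use NAND gates of fan-in two, and the size counts both inputs and gates.

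**Lemma 3.2.** *Fix $\delta>0$ and $t_0$. From a formula $\varphi$ one can compute in polynomial time integers $s\ge t\ge t_0$ with $s$ a power of two, a set $U$ of size $s+t$, and a nondeterministic circuit of size at most $t^{1+\delta}$. The circuit accepts a family $\mathcal F$ of $s$-element subsets of $U$ such that:*

1. *if $\exists\xi\,\forall\eta\,\varphi$ is true, then $\mathcal F$ has a hitting set of size at most $t^\delta$;*
2. *if it is false, then $\mathcal F$ contains every $s$-element subset of $U$.*

*Proof.* By adding unused variables, assume that $\xi$ has $\ell$ bits, where $\ell$ is large and at least the length of $\varphi$. Put $t=\ell^c$ for an integer constant $c$ chosen below. Apply Theorem 3.1 with $\alpha=\delta/2$ and $r=t+1$. Let $s$ be the least power of two that is at least $\max(t,|U_0|)$, and extend $U_0$ to a set $U$ of size $s+t$.

Identify binary strings with dyadic subintervals of $[0,1)$. The circuit checks that $|S|=s$ and guesses strings $\pi_0,\dots,\pi_t$ of length at most $\ell$, with repetitions allowed. It checks that the first interval starts at $0$, that the last ends at $1$, and that each starts no later than its predecessor ends. This guarantees that every $\xi$ has some $\pi_j$ as a prefix. For each $j$, the circuit also guesses and checks one of the following:

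- an element of $\Gamma(\pi_j)\cap S$;
- if $\pi_j$ has length $\ell$, an assignment $\eta$ for which $\varphi(\pi_j,\eta)$ is false.

All membership tests in $S$ are done together. A sorting network sorts the guessed elements along with the entries of $\chi(S)$, and one scan passes each entry to the requests for it. Every other check on a string costs $\mathrm{poly}(\ell)$ gates.

Thus the size is at most $\ell^{c_1}t^{1+\delta/2}$, where $c_1$ depends on $\delta$ but not on $c$. We may assume $c_1\ge c_0+2$. Taking $c\ge2c_1/\delta$ gives the size bound.

Suppose that $\xi$ satisfies $\varphi(\xi,\eta)$ for all $\eta$. Let $H$ be the union of the sets $\Gamma(\pi)$ over the prefixes $\pi$ of $\xi$. Then $|H|\le(\ell+1)\ell^{c_0}\le t^\delta$. If $S$ is accepted, some $\pi_j$ is a prefix of $\xi$. Only the first kind of evidence is available for this string, so $S$ meets $H$.

Suppose instead that every $\xi$ has a falsifying $\eta$, and let $|S|=s$. Call $\pi$ *blocked* if $\Gamma(\pi)\subseteq U\setminus S$. Since $|U\setminus S|=t$, at most $t$ strings are blocked. Grow a binary tree from the empty string by splitting each blocked leaf of length less than $\ell$. The tree has at most $t+1$ leaves. Each leaf is unblocked or has length $\ell$, so each has the required evidence. Listing the leaves from left to right shows that $S$ is accepted. ∎

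### 3.2 Hardness of approximation

We can now prove the main theorem.

**Theorem 3.3.** *Fix $0<\varepsilon<1$. Given a threshold function on $n$ players with nonnegative weights in binary, and an integer $k$, it is $\Sigma_2^P$-hard under polynomial-time many-one reductions to distinguish the following cases.*

1. *Some integer realization with nonnegative weights has $\|w'\|_1\le k$ and $1\le\theta'\le k$.*
2. *Every integer realization has $\|w'\|_\infty>n^{1-\varepsilon}k$ and $\theta'>n^{1-\varepsilon}k$.*

*In particular, the bounded realization problem for threshold functions is $\Sigma_2^P$-complete.*

*Proof.* Apply Lemma 3.2 with a rational $0<\delta\le\varepsilon/3$ and a large constant $t_0$. Let $N\le t^{1+\delta}$ be the size of the circuit.

To obtain a description of $\mathcal F$, introduce Boolean variables for the additional inputs and the gates, and write the following equations:

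- $x_i+\bar x_i=1$ for each $i\in U$, with a new Boolean variable $\bar x_i$;
- $z_1+z_2+2z+z'=3$ for each gate $z$ with inputs $z_1,z_2$, with a new Boolean variable $z'$;
- $z=1$ for the output gate $z$.

The first equation excludes $x_i=2$. For Boolean inputs, the second can be satisfied exactly when $z$ is the NAND of $z_1$ and $z_2$. Even for $x\in\{0,1,2\}^U$, every left-hand side is at most $7$. So using the equations as digits in base $8$ merges them into one equivalent equation (2). This description has $O(N)$ numbers of $O(N)$ bits.

Output the function $f$ of Section 2.2 and

$$
k=14\bigl(\lfloor t^\delta\rfloor+2q+3\bigr)M .
$$

If the quantified formula is true, then Lemma 2.3 and (3) give case 1. If it is false, then Lemma 2.4 shows that the largest weight and the threshold of every integer realization exceed

$$
\frac{Mt}{16}=\frac{t}{224(\lfloor t^\delta\rfloor+2q+3)}\,k=\Omega(t^{1-\delta})\,k .
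$$

Here we used $q=O(\log t)$. We also have $n=O(t^{1+\delta})$ and $(1+\delta)(1-\varepsilon)<1-\delta$. So the bound exceeds $n^{1-\varepsilon}k$ when $t_0$ is large enough, which gives case 2. ∎

**Corollary 3.4.** *The bounded realization problem for cycle patterns is $\Sigma_2^P$-complete. For each fixed $0<\varepsilon<1$, it is $\Sigma_2^P$-hard to distinguish patterns with an integer realization of norm at most $k$ from patterns with none of norm at most $m^{1-\varepsilon}k$. This holds for zero-free patterns on simple, planar, strongly connected digraphs in which one edge lies on every cycle.*

*Proof.* Apply Lemma 2.2 to the instances built in the proof of Theorem 3.3 for $\varepsilon/2$, and replace $k$ by $2k$. The necklace has $m=3n+1$ edges, and the gap is at least $n^{1-\varepsilon/2}/6$. Since $n\ge t_0$, this exceeds $m^{1-\varepsilon}$ for large $t_0$. ∎

### 3.3 Weights in $\{-1,0,1\}$

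The bound $k$ above is exponentially large. On general digraphs, we can replace the large numbers in (2) by a Hamiltonian path condition.

**Theorem 3.5.** *The bounded realization problem for cycle patterns is $\Sigma_2^P$-complete for $k=1$, even for zero-free patterns with input weights in unary.*

*Proof.* Apply Lemma 3.2 with $\delta=1/2$ and large $t_0$. Convert the circuit to a 3-CNF formula, and apply the standard reduction to directed Hamiltonian path [Sip13, §7.5]. In that reduction, the direction in which a path crosses a variable gadget encodes the value of the variable.

We obtain a digraph $D$ with a source, a sink and edges $e_i$ for $i\in U$. The sets $\{i:e_i\in P\}$, over the Hamiltonian source–sink paths $P$, are exactly the members of $\mathcal F$.

Replace each $e_i$ by parallel edges $a_i,b_i$, and call the other edges $c_j$. Carry out the construction of Section 2.2 with $A_i=B_j=1$ and $T=|V(D)|-1$. These numbers need not form a description, but (P1)–(P4) and (3) do not use that property. All weights are now polynomially bounded.

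Build the necklace on the players other than $a_i,b_i,c_j$. Identify $v_0$ with the sink of $D$, and redirect the return edge to the source of $D$. Assign weights from $(w_U,\theta_U)$ as in Lemma 2.2, giving each edge of $D$ twice the weight of its player.

Cycles inside $D$ are positive, and they remain so if $w_U$ is replaced by any $w_H$. The other cycles correspond to the *admissible* coalitions: those whose players $a_i,b_i,c_j$ form a source–sink path. For such a coalition, (2) says that the path is Hamiltonian. So the proof of Lemma 2.3 applies to admissible ties. If the quantified formula is true, the pattern therefore has an integer realization of norm at most

$$
k'=28\bigl(\lfloor\sqrt t\rfloor+2q+3\bigr)M .
$$

Suppose the formula is false, and let $\hat w$ be an integer realization. As in Lemma 2.2, it gives a pair $(w',\theta')$ that is correct on admissible coalitions, with $\|w'\|_\infty\le3\|\hat w\|_\infty$. Implication (4) then holds for admissible $X$ and $X'$. Each use of (4) in Lemma 2.4 can be made admissible by adding the same edges of $D$ to both sides:

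- For comparisons within the chain, add any source–sink path.
- A collection of $\Delta\le t/4$ disjoint relations involves at most $s$ indices $i$, and each side contains exactly one of $a_i,b_i$ for each of them. Some Hamiltonian path uses all the corresponding edges $e_i$. Add its other edges to both sides.

The final coalitions $X_a,X_b$ can also be taken from a Hamiltonian path. So the proof of Lemma 2.4 gives $\|\hat w\|_\infty>Mt/48$, which exceeds $k'$ for large $t_0$.

Finally, subdivide every edge into a path of $k'$ edges, and put its weight on the first of them. This takes polynomial time. The new pattern has a realization in $\{-1,0,1\}$ exactly when the old one has an integer realization of norm at most $k'$. ∎

### 3.4 A matching upper bound

We use the following result [GLS88, Theorem 6.4.9]. Suppose a polyhedron is given by a separation oracle and a bound on the encoding length of each defining inequality. Then one can optimize a linear function over it, and in particular find a point in it if it is nonempty, in oracle-polynomial time. The rounding step below is standard.

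**Proposition 3.6.** *In polynomial time with an NP oracle, one can compute an integer realization within a factor $n$ of the smallest for a threshold function on $n$ players, and within a factor $|V|$ for the pattern of a weighted digraph without zero cycles.*

*Proof.* Finding a violated inequality of (1) is an NP search problem. So we can compute a rational solution $(x,\vartheta)$ of minimum size. Round each $nx_i$ towards zero to get $w'=nx+e$, where $\|e\|_1<n$. Put

$$
\theta'=\Bigl\lceil n\vartheta+\sum_i\min(e_i,0)\Bigr\rceil .
$$

A winning coalition has integer weight at least $n\vartheta+\sum_i\min(e_i,0)$, hence at least $\theta'$. A losing coalition has weight at most $n\vartheta-n+\sum_i\max(e_i,0)<\theta'$. The size of $w'$ is at most $n$ times that of $x$.

For a zero-free pattern, minimize $\|x\|_\infty$ subject to $x(C)\ge1$ on positive cycles and $x(C)\le-1$ on negative cycles. Round $|V|x$ towards zero. This changes each cycle weight by less than $|V|$, so it preserves all signs. ∎

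A strongly connected digraph with a cycle has $|V|\le m$. Hence the hardness in Theorem 3.3, and in Corollary 3.4 for zero-free patterns, cannot extend to $\varepsilon=0$ unless $\Sigma_2^P=P^{NP}$.

## 4 Games on graphs

### 4.1 Basics

An *arena* is a digraph without sinks whose vertices are divided between players Max and Min. In a mean payoff game they move a token along weighted edges, and Max maximizes the long-run average weight. A *positional strategy* $\sigma$ chooses one outgoing edge at each vertex of its player. Deleting that player's other edges gives the graph $G_\sigma$.

The *zero-mean partition* divides the vertices into the set $V^+$ of nonnegative value and its complement $V^-$. A vertex lies in $V^+$ exactly when, for some strategy $\sigma$ of Max, no negative cycle of $G_\sigma$ is reachable from it [LMS25, §4.1].

A *certificate* is a partition $V=V^+\sqcup V^-$ with strategies $\sigma$ of Max and $\tau$ of Min such that:

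- no edge of $G_\sigma$ leaves $V^+$, and all cycles of $G_\sigma[V^+]$ are nonnegative;
- no edge of $G_\tau$ leaves $V^-$, and all cycles of $G_\tau[V^-]$ are negative.

Optimal positional strategies give a certificate. Conversely, the partition in any certificate is the zero-mean partition.

Let $w\in\mathbb R^m$ be unknown. A *counterexample* to a hypothesis $x\in\mathbb Q^m$ is a vector $z\in\{-1,0,1\}^m$ with $\operatorname{sgn}(x\cdot z)\ne\operatorname{sgn}(w\cdot z)$, given together with $\operatorname{sgn}(w\cdot z)$. The following lemma is a three-valued form of the result of [MT94].

**Lemma 4.1.** *There are a polynomial $p$ and a deterministic learner that proposes a hypothesis, and a new one after each counterexample. For every $w\in\mathbb R^m$, every run has at most $p(m)$ counterexamples and takes time at most $p(m)$.*

*Proof.* For each $z\in\{-1,0,1\}^m$, impose $x\cdot z\ge1$, $x\cdot z=0$ or $x\cdot z\le-1$, according to the sign of $w\cdot z$. These constraints have encoding length $O(m)$, and a positive multiple of $w$ satisfies them all.

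Run the algorithm of [GLS88] to find a feasible point, and use its separation queries as hypotheses. A counterexample supplies a violated constraint, so it is a valid oracle answer. After polynomially many steps the algorithm outputs a feasible point. We take this point as the last hypothesis, and it has no counterexample. ∎

### 4.2 Solving games using cycle patterns

**Theorem 4.2.** *Given an arena, a vertex $v$ and a Boolean circuit for a cycle pattern that is promised to be realizable, one can decide whether $v\in V^+$ in polynomial time with $O(\log m)$ queries to an NP oracle.*

*Proof.* Consider runs of the learner whose counterexamples are characteristic vectors of cycles, with signs supplied by the circuit. Whether there is a run with $j$ counterexamples within time $p(m)$ is an NP question. Binary search finds the largest such number $j^*\le p(m)$.

The last hypothesis of any run with $j^*$ counterexamples realizes the pattern, since otherwise the run could be extended. One more NP query asks for such a run together with a strategy $\sigma$ of Max. It requires that, under the last hypothesis, no negative cycle is reachable from $v$ in $G_\sigma$. This condition can be checked by the Bellman–Ford algorithm, and the answer is yes exactly when $v\in V^+$. ∎

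The oracle cannot be removed unless $NP=RP$, by the one-player result of [LMS25, §4.2].

### 4.3 Solving games using extended cycle patterns

The *extended cycle pattern* of $w$ [LMS25, §6.1] gives the sign of every cycle. It also gives the sign of $w(P_1)-w(P_2)$ for any two internally disjoint paths with the same start and the same end.

**Theorem 4.3.** *Suppose we are given an arena and query access to the extended cycle pattern of an unknown $w\in\mathbb R^E$. A certificate for the game with weights $w$ can be computed in deterministic polynomial time, using polynomially many sign queries and calls to a solver. The solver returns values and optimal positional strategies for explicit integer weights on the same arena.*

*Proof.* Run the learner of Lemma 4.1. For the current hypothesis $x$, clear denominators and call the solver to obtain a certificate $(V^+,V^-,\sigma,\tau)$ for $x$.

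In each strongly connected component of $G_\sigma[V^+]$, choose a root and compute a tree of shortest paths from it with respect to $x$. In each component of $G_\tau[V^-]$, compute a tree of longest paths. These trees exist because of the signs of the cycles. Write $P_v$ for the tree path to $v$. For an edge $e=(u,v)$ of a component, put

$$
z_e=\chi(P_u)+\chi(\{e\})-\chi(P_v).
$$

Tree edges have $z_e=0$. For any other edge there are two cases. If $v$ lies on $P_u$, then $z_e$ is the characteristic vector of a cycle. Otherwise, cancelling the common part of $P_u$ and $P_v$ leaves the difference of two internally disjoint paths ending in $v$. In both cases $z_e\in\{-1,0,1\}^E$, and one query returns $\operatorname{sgn}(w\cdot z_e)$.

Make these at most $m$ queries. If an answer differs from $\operatorname{sgn}(x\cdot z_e)$, pass that counterexample to the learner and repeat. This happens at most $p(m)$ times.

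Suppose all answers agree. Every cycle $C$ of a component satisfies $\chi(C)=\sum_{e\in C}z_e$. The numbers $x\cdot z_e$ are all nonnegative in a component of $G_\sigma[V^+]$, and all nonpositive in a component of $G_\tau[V^-]$. Their individual signs therefore determine the sign of their sum. Hence $\operatorname{sgn}w(C)=\operatorname{sgn}x(C)$, and the certificate is valid for $w$. ∎

**Remark.** With the solver of [Com26, Theorem 1], the whole algorithm runs in polynomial time. With any solver, it gives a linear decision tree of polynomial depth for the zero-mean partition. Polynomial depth with less restricted tests is known from general point location results such as [KLM19]. Here every test belongs to the extended cycle pattern.

## 5 Discussion and further thoughts

For threshold functions and zero-free cycle patterns, an NP oracle finds a realization within a linear factor of the smallest. Any polynomial improvement on that factor is $\Sigma_2^P$-hard. Three questions remain.

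First, the rounding in Proposition 3.6 does not preserve zero cycles. We do not know whether patterns with zero cycles are $\Sigma_2^P$-hard to approximate within a superlinear factor.

Second, for threshold functions with $k$ in unary, the bounded realization problem is in NP. To check a guessed realization, dynamic programming finds the least and greatest value of $w(X)$ for each value of $w'(X)$. So Theorem 3.5 has no analogue for threshold functions unless the polynomial hierarchy collapses. We do not know whether this restricted problem is NP-hard.

Third, both algorithms in Section 4 rely on realizability to bound the number of counterexamples. It would be interesting to know whether local consistency axioms for extended cycle patterns already allow a polynomial number of queries.
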